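# The Price of Replacing Labels by an Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Mansour showed that $L$ classifiers, each reading its own view of an example, can be learned without labels when an ontology constrains their outputs. We determine how many examples this takes, for small error $\epsilon$ and in the worst case over classes of VC dimension $d$. Suppose the categories are mutually exclusive, none has probability above $1/3$, at most a $\beta\le 1/5$ fraction of examples belong to no category, and the views are independent given the labels. Then dropping the labels multiplies the sample complexity by $\Theta\big(\log(L/\epsilon)/\log\frac1{\beta+\epsilon}\big)$.

Under the same independence, we classify all fixed ontologies, assuming each legal labeling has probability bounded below. Learning is impossible, or takes $\Theta(d/\epsilon)$ examples, or takes $\Theta(d\log(1/\epsilon)/\epsilon)$. We also show that when each example has exactly one category, pairwise independence can make the price polynomial in $L$, while three-wise independence keeps it logarithmic.

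## 1. Introduction

**Overview** An ontology says which combinations of categories an object may belong to. A classifier that outputs a forbidden combination has made a mistake, and no label is needed to see this. (Balcan et al., 2013), henceforth BBM, turned this observation into sample bounds for learning from unlabeled data alone. Their bounds are all upper bounds. We ask for the true *price* of the missing labels: the ratio of the optimal unlabeled sample size to the optimal labeled one.

**Motivation** The designer of an ontology has choices to make. She may declare only that a document cannot be both an invoice and a contract, or she may also ensure that her list of document types is exhaustive. She may keep all views independent, or only check pairs of them. To know what these efforts buy, we need lower bounds that hold for every learner, and learners that meet them.

**Our Results** Let $V=d$ when all views share one classifier, and $V=dL$ when each has its own. Our first result concerns mutually exclusive categories, each of probability at most $1/3$, with views independent given the labels. If at most a $\beta\le1/5$ fraction of examples have no category, then for small $\epsilon$ and confidence $1-\delta\ge2/3$ the unlabeled sample complexity is

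$$\Theta\left(\frac1\epsilon\left(V\cdot\frac{\ln(L/\epsilon)}{\ln\frac1{\beta+\epsilon}}+\ln\frac1\delta\right)\right),\tag{1}$$

with absolute constants. At constant confidence, labeled learning takes $\Theta(V/\epsilon)$ examples, and (1) compares with BBM as follows.

| Setting | BBM | This paper |
|---|---|---|
| Exactly one category, shared classifier | $O(\frac d\epsilon\log L\log\frac1\epsilon)$ | $\Theta\big(\frac d\epsilon(1+\frac{\log L}{\log(1/\epsilon)})\big)$ |
| Exactly one category, separate classifiers | $O(\frac{dL}\epsilon\log(dL)\log\frac1\epsilon)$ | $\Theta\big(\frac{dL}\epsilon(1+\frac{\log L}{\log(1/\epsilon)})\big)$ |
| At most one category, $\beta=1/5$ | quadratic in $1/\epsilon$, via their Theorem 4 | $\Theta(\frac V\epsilon\log\frac L\epsilon)$ |

So with an exhaustive list of categories and $\epsilon\le L^{-\Omega(1)}$, unlabeled examples are as good as labeled ones up to a constant factor. Without exhaustiveness the price is logarithmic.

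Our second result identifies the property responsible. Fix any ontology, and assume conditionally independent views, separate classifiers, and a lower bound on the probability of each legal labeling. Learning is possible exactly when no nonempty set of categories can be negated without changing the ontology. The labeled rate $d/\epsilon$ is then attainable exactly when each category can be forced both to true and to false by the others. Otherwise a factor $\log(1/\epsilon)$ is necessary and sufficient. Every graph-based ontology allowed by BBM pays this factor.

Finally, BBM ask how far independence can be weakened. For the exactly-one ontology, we show that their constant-factor comparison of true and unlabeled error survives three-wise independence, but can fail by a factor $(L-2)^2$ under pairwise independence. With a shared classifier, their weak dependence condition raises the price to $\tilde\Theta(L)$, for every fixed $\lambda\in[1/2,1)$, large $L$, and $\epsilon\le1/L$.

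All of these results concern sample size, and we make no claim about running time. The lower bounds hold already for halfspaces in $\mathbb R^{2d+1}$.

**Related Work** The model extends co-training (Blum & Mitchell, 1998), and its weak dependence condition is related to that of (Abney, 2002). A factor $\log L$ appears in the VC dimension of multi-instance classes (Sabato & Tishby, 2012), and the product $\log L\log(1/\epsilon)$ in upper bounds for learning from label proportions (Li et al., 2024). Bounds that are tight up to logarithms are known for one-sided noise (Simon, 2014) and for positive and unlabeled data (Liu et al., 2002; Mansouri & Ben-David, 2025).

Several of our tools are borrowed. Sparse classes force a logarithm under bounded noise in (Massart & Nédélec, 2006; Raginsky & Rakhlin, 2011), and our hard class is of that kind. Our base learners maximize BBM's tightness, analyzed in the manner of (Liu et al., 2002). We combine them by the vote of (Hanneke, 2016), which builds on (Simon, 2015). We also use an enlarged ghost sample (Devroye, 1982) and a moment argument like that of (Berger, 1997).

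## 2. The model

**Learning model:** An example is a tuple of views $x=(x_1,\ldots,x_L)$ drawn from $D$. Its labeling is $z=(c_1^*(x_1),\ldots,c_L^*(x_L))$, where each $c_i^*$ belongs to a known class $C$ of VC dimension at most $d$, with $d\ge1$. Let $p_i=\Pr[z_i=1]$, and let $D_i^+$ and $D_i^-$ be the laws of $x_i$ given $z_i=1$ and $z_i=0$. *Independence given the labeling* (IGL) means that, given $z$, the views are drawn independently from these laws.

In the *separate* model the hypothesis space is $H=C^L$, and $V=dL$. In the *shared* model all views have the same marginal and the same target, $H=\{(c,\ldots,c):c\in C\}$, and $V=d$. The shared model with IGL is BBM's independent-identical model.

**Ontology:** An ontology is a known set $R\subseteq\{0,1\}^L$ that always contains $z$. With $e_i$ the unit vectors, the exactly-one ontology is $R_1=\{e_1,\ldots,e_L\}$, and the at-most-one ontology is $R_{01}=R_1\cup\{0\}$. For $h(x)=(h_1(x_1),\ldots,h_L(x_L))$, let
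$$\mathrm{err}(h)=\Pr[h(x)\ne z],\qquad \mathrm{err}_{unl}(h)=\Pr[h(x)\notin R].$$

**Sample complexity:** A learner may output any tuple of per-view classifiers, not necessarily from $H$. It must achieve error at most $\epsilon$ with probability $1-\delta$ on every admissible distribution. The sample complexity is the number of examples this requires for the worst class $C$. We take $\delta=1/3$ unless stated otherwise, and make the usual measurability assumptions.

### 2.1. Intuition and high-level idea

Suppose the learner already recognizes all but an $\epsilon$ fraction of positive views. Each remaining positive can hide among $L/\epsilon$ equally frequent negatives, so finding it takes $\ln(L/\epsilon)$ nats. The evidence for a candidate is that it occurs in examples with no recognized positive. A negative does so with probability about $\beta+\epsilon$, so one sighting is worth $\ln\frac1{\beta+\epsilon}$ nats. The quotient is the price in (1).

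For the upper bound, we show that optimizing on unlabeled data mislabels few *training* examples: about $V$ times the same quotient. A vote then turns this into an optimal bound on true error.

### 2.2. Standard tools

A *point* is a pair $(i,x_i)$, so an example consists of $L$ points. As a class of functions on points, $H$ has VC dimension at most $V$. By Sauer's lemma, the number of patterns of $H$ on $N$ points is at most
$$\tau^{-V}(1+\tau)^N\ \text{ for every }\tau\in(0,1],\qquad\text{and at most }(eN/V)^V\text{ if }N\ge V.\tag{2}$$

Write $\widehat\Pr$ for empirical frequency on $m$ examples. Suppose a family of events has at most $\Pi$ patterns on any $2m$ examples. The Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) imply that, with probability $1-\delta$, every event $F$ in the family satisfies
$$|\widehat\Pr[F]-\Pr[F]|\le\Pr[F]/100+\xi,\qquad \xi=O(\ln(2\Pi/\delta)/m).\tag{3}$$

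## 3. Mutually exclusive categories

Throughout this section $z\in R_{01}$, IGL holds, $p_i\le1/3$ for all $i$, and $p_0:=\Pr[z=0]\le\beta\le1/5$. In particular $L\ge3$. The case $\beta=0$ is $R_1$. We assume $\delta\le1/3$ and $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. Put
$$\Lambda=\ln\frac1{\beta+\epsilon}\ge1,\qquad\rho=\frac{\ln(L/\epsilon)}{\Lambda}\ge1.$$

For a set $E$ of points, let $E_i$ be its part in view $i$, and let $n_E$ count the points of a random example that lie in $E$. The *weight* of $E$ is
$$w(E)=\sum_i\big(p_iD_i^+(E_i)+D_i^-(E_i)\big).$$
Let $M(h)$ be the set of points that $h$ misclassifies, and write $w(h)=w(M(h))$.

**Lemma 1** *For every $E$ and every $\tau\ge0$,*
$$\mathbf E(1+\tau)^{n_E}\le e^{\tau w(E)},\tag{W1}$$
$$\tfrac16\min(1,w(E))\le\Pr[n_E\ge1]\le w(E).\tag{W2}$$

**Proof:** Generate an example by first drawing every view from $D_i^-$. Then choose at most one view, view $i$ with probability $p_i$, and redraw it from $D_i^+$. Let $u=\sum_ip_iD_i^+(E_i)$ and $\phi=\sum_iD_i^-(E_i)$. The count $n_E$ is at most a sum of independent indicators with means $D_1^-(E_1),\ldots,D_L^-(E_L)$ and $u$. This gives (W1) and the upper bound in (W2).

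Some initial draw lies in $E$ with probability at least $1-e^{-\phi}$, and it survives with probability at least $2/3$. Hence $\Pr[n_E\ge1]\ge\max(u,\min(1,\phi)/3)$, which gives the lower bound. ■

### 3.1. The lower bound

Our hard class has domain $\{\star,\circ\}\cup([d]\times[K])$. The elements of $\{s\}\times[K]$ are the *atoms* of *block* $s$. A concept is positive on $\star$ and on one *secret* atom in each block, and negative elsewhere. The VC dimension is $d$. A target in $H$ has $V$ secrets, which we always draw independently and uniformly. When $K=2$, we write $s^+$ for the secret atom of block $s$ and $s^-$ for the other one.

These concepts are halfspaces in $\mathbb R^{2d+1}$. Send $\circ$ to the origin, $\star$ to the last basis vector, and $(s,j)$ to the unit vector of angle $2\pi j/K$ in the $s$-th coordinate plane. The sum of the positive elements has inner product $1$ with each of them and less than $1$ with every other element.

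In this subsection $p_0=\beta$ and $p_i=(1-\beta)/L$. For a parameter $\eta$, the law $D_i^+$ spreads mass $\eta/(1-\beta)$ evenly over its secret atoms and puts the rest on $\star$. Each secret atom then has weight $\eta/(dL)$ in its view.

As a warmup we record the labeled rate, which follows from classical arguments (Ehrenfeucht et al., 1989; Haussler et al., 1994).

**Claim 2** *With labels, $\Omega((V+\ln(1/\delta))/\epsilon)$ examples are necessary, and $O(V/\epsilon)$ suffice for $\delta=1/3$.*

**Proof:** Take $K=2$ and $\eta=60\epsilon$. Let $D_i^-$ put mass $\eta/(dL)$ on each $s^-$ and the rest on $\circ$. An example shows an atom governed by a given secret with probability at most $2\eta/V$. Secrets whose atoms never appear remain uniform.

Let $Z$ be the fraction of pairs $(i,s)$ for which $h_i$ errs in block $s$. By (W2), $Z>0.1$ implies $\mathrm{err}(h)>\epsilon$. Since $0\le Z\le1$,
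$$\mathbf EZ\ge0.45\quad\text{implies}\quad\Pr[Z>0.1]\ge7/18>1/3.\tag{4}$$
The premise holds if $m\le V/(20\eta)$. It also holds conditionally on seeing no atom at all, an event of probability at least $(1-2\eta)^m$. So $\delta\ge\frac7{18}(1-2\eta)^m$, and both terms of the lower bound follow.

For the upper bound, the one-inclusion learner has expected error $O(d/m)$ from $m$ labeled draws (Haussler et al., 1994). In the separate model, run it on each view and apply Markov's inequality to the sum of the errors.

In the shared model, pool the views. Except with probability $e^{-\Omega(m)}$, they supply enough independent positives and negatives to simulate $\lfloor mL/4\rfloor$ draws from $\frac1LD^++(1-\frac1L)D^-$. The error under this mixture is $O(d/(mL))$ with probability $0.9$, and $\mathrm{err}$ is at most $2L$ times that error. ■

**Lemma 3** *Let $a$ consist of $V$ independent uniform secrets in $[K]$, and suppose $\mathrm{KL}(D_a\|Q)\le\kappa$ for all $a$ and a fixed $Q$. Suppose that from $m$ draws of $D_a$ a learner outputs $N$ lists, $N/V$ for each secret. If with probability $2/3$ the lists have total size at most $2N$ and at least half contain their secret, then*
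$$m\kappa\ge V\left(\tfrac1{12}\ln K-\ln2\right).$$

**Proof:** Guess each secret by taking a random element of a random one of its lists, guessing arbitrarily if that list is empty. On the stated event, Cauchy–Schwarz shows that the average success probability is at least $\frac1N\cdot\frac{(N/2)^2}{2N}=\frac18$. Overall it is at least $1/12$. Fano's inequality and the independence of the secrets give, for the sample $S$,
$$V\left(\tfrac1{12}\ln K-\ln2\right)\le\sum_{b}I(a_b;S)\le I(a;S)\le m\kappa.\qquad■$$

**Theorem 4** *In both models, learning from unlabeled data requires $\Omega((V\rho+\ln(1/\delta))/\epsilon)$ examples.*

**Proof:** The confidence term follows from Claim 2. For the other term take $\eta=12\epsilon$ and $K=\lceil L/\eta\rceil+1$. Let $D_i^-$ be uniform on the $d(K-1)$ non-secret atoms, and call the resulting distribution $D_a$.

Define $Q$ as follows. With probability $1-\beta-\eta$, put $\star$ in a uniformly random view. Fill every remaining view with an independent uniform atom.

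Note that $(K/(K-1))^L\le e^\eta$. So $D_a(x)/Q(x)\le e^\eta$ on examples that contain $\star$ and on examples with $z=0$. The other examples have total probability $\eta$ under $D_a$, and on them
$$\frac{D_a(x)}{Q(x)}=\frac{\frac{\eta}{dL}(d(K-1))^{-(L-1)}}{(\beta+\eta)(dK)^{-L}}\le\frac{\eta K}{L}\cdot\frac{e^\eta}{\beta+\eta}\le\frac{2e^\eta}{\beta+\eta}.$$
Therefore $\mathrm{KL}(D_a\|Q)\le\eta+\eta\ln\frac2{\beta+\eta}\le3\eta\Lambda$.

Given the output $h$, list for each pair $(i,s)$ the atoms of block $s$ that $h_i$ accepts. If $\mathrm{err}(h)\le\epsilon$, then $w(h)\le6\epsilon=\eta/2$ by (W2). Secret atoms have weight $\eta/(dL)$ and the others have weight at least $\eta/(2dL)$. So at most $dL/2$ lists miss their secret, and the lists contain at most $dL$ non-secret atoms in total. Lemma 3 with $N=dL$ gives
$$36\epsilon\Lambda m\ge V\left(\tfrac1{12}\ln\tfrac L{12\epsilon}-\ln2\right)=\Omega(V\ln(L/\epsilon)).\qquad■$$

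### 3.2. Mislabeling few training examples

Our base learner is the following rule, with ties broken in a fixed way.

**Algorithm Cover:** Given an unlabeled sample $U$:

1. Keep those $h\in H$ that predict at most one category on every example of $U$, and satisfy $\widehat\Pr[h_i=1]\le7/18$ for all $i$.
2. Return one that leaves the fewest examples without a category. If none was kept, return a fixed member of $H$.

The mistakes of a hypothesis fall into four kinds. A *clash* has two or more positive predictions. A *miss* has $z\ne0$ and $h(x)=0$. A *gain* has $z=0$ and $h(x)\in R_1$. A *swap* has $z,h(x)\in R_1$ and $h(x)\ne z$. Denote their probabilities by $P_c,P_m,P_g,P_s$.

**Lemma 5** *Every $h$ satisfies $P_g+P_s\le(\beta+w(h))\,w(h)$. If also $\Pr[h_i=1]\le4/9$ for all $i$, then*
$$P_s\le2(P_m+P_c),\qquad P_g\le\tfrac67P_m+\tfrac97P_c.$$

**Proof:** Let $u$ be the probability of a false negative, $y_j=D_j^-(h_j=1)$, and $\phi=\sum_jy_j$. Then $w(h)=u+\phi$. The first claim follows from $P_g\le\beta\phi$ and $P_s\le u\phi$.

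Under the additional hypothesis, $y_j\le(4/9)/(2/3)=2/3$. Given $z=e_i$, the number of false positives is odd with probability $\frac12(1-\prod_{j\ne i}(1-2y_j))\le\frac23$, independently of view $i$. Thus $P_s\le\frac23u\le\frac23(P_s+P_m+P_c)$, which gives the bound on $P_s$.

Let $g=1-\prod_j(1-y_j)$, so that $P_g\le g/5$. In the generation procedure of Lemma 1, the probability of having both $z\ne0$ and a false positive is at least $(1-\frac15-\frac13)g=\frac7{15}g$. Each such example is a swap or a clash. Hence $P_g\le\frac37(P_s+P_c)$, and we substitute the bound on $P_s$. ■

**Lemma 6** *There is an absolute constant $A_1$ with the following property. Let $m\ge V$, $\Delta=V\ln(2emL/V)+\ln(2/\delta)$ and $r=A_1\Delta/m$. Suppose $\beta+r\le\theta\le1$. With probability $1-\delta$ over a sample $U$ of size $m$, the hypothesis $h=\mathrm{Cover}(U)$ has $w(h)\le r$ and mislabels*
$$O\big(V+\Delta/\ln(e/\theta)\big)$$
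*examples of $U$.*

**Proof:** We first bound the true error. Apply (3), with failure probability $\delta/2$, to clashes, misses, gains and the events $h_i=1$. By (2) we have $\xi=O(\Delta/m)$, which is below $1/100$ if $A_1$ is large. The target is then kept in step 1, and the output has $\Pr[h_i=1]\le4/9$ and $P_c\le2\xi$.

The output covers at least as many examples as the target, so on $U$ it has no more misses than gains. By (3) and Lemma 5,
$$0.99P_m\le1.01P_g+2\xi\le0.87P_m+O(\xi).$$
So $P_m=O(\xi)$, and Lemma 5 gives $\mathrm{err}(h)=O(\xi)$. For large $A_1$, (W2) yields $w(h)\le r$.

We now count training mistakes. Let $G_h$ be the event of a gain or a swap. The output mislabels at most twice as many examples of $U$ as lie in $G_h$. So it suffices to bound that count for all $h\in H$ with $w(h)\le r$. For these hypotheses, $\Pr[G_h]\le\theta r$ by Lemma 5.

Put $J=\lceil16/\sqrt\theta\rceil$ and
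$$s=2V+2\Delta/\ln J+32A_1\sqrt\theta\,\Delta=O\big(V+\Delta/\ln(e/\theta)\big).$$
Suppose some such $h$ has at least $s$ examples of $U$ in $G_h$. Draw $(J-1)m$ further examples. The expected number of them in $G_h$ is at most $16A_1\sqrt\theta\Delta\le s/2$. So with probability at least $1/2$ there are at most $s$. In that case $U$ contains at least $\max(s,t/2)$ of the $t$ examples of the combined sample that lie in $G_h$.

Condition on the combined sample, so that $U$ is a uniformly random subset of size $m$. Any $\ell$ given examples all lie in $U$ with probability at most $J^{-\ell}$. For a fixed pattern, the event just described therefore has probability at most
$$2^tJ^{-\max(s,t/2)}\le(4/J)^{\max(s,t/2)}\le J^{-s/2}.$$
By (2) there are at most $J^Ve^\Delta\delta/4$ patterns. The supposition thus has probability at most $2J^Ve^\Delta(\delta/4)J^{-s/2}\le\delta/2$. ■

### 3.3. From training mistakes to true error

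We adapt the argument of (Hanneke, 2016) in two ways: the base learner may mislabel some training examples, and an example may contain many points. The next two lemmas use only (2), (W1) and (W2). Examples may also carry additional data for the learner to use.

**Lemma 7** *Fix a set $E$ of points and $k\ge0$. With probability $1-\delta$ over $n$ examples, every $h\in H$ that mislabels at most $k$ of them satisfies*
$$\min\big(1,w(E\cap M(h))\big)\le\frac{288}n\left(k+V\ln\Big(e+\frac{nw(E)}V\Big)+\ln\frac2\delta\right).$$

**Proof:** Let $s$ be $24$ times the expression in the large parentheses. Let $F_h$ be the event that an example has a point in $E\cap M(h)$. By (W2), a violating $h$ has $n\Pr[F_h]\ge2s$. By Chebyshev's inequality, a second sample of size $n$ then has at least $s$ examples in $F_h$ with probability at least $1/2$.

Condition on the combined sample, and fix a pattern with $t\ge s$ examples in $F_h$. The first sample receives at most $k\le t/4$ of them with probability at most $e^{-t/8}\le e^{-s/8}$, by Hoeffding's inequality for sampling without replacement.

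The pattern depends only on the values of $h$ at sampled points of $E$. Take $\tau=1/(e+nw(E)/V)$. By (2) and (W1), the expected number of patterns is at most $\tau^{-V}e^{2n\tau w(E)}\le\tau^{-3V}$. The failure probability is at most $2\tau^{-3V}e^{-s/8}\le\delta$. ■

For a sample $S$ whose size is a power of $4$, and a sequence $T$ of examples, define a family $\mathcal S(S;T)$ of training sets. If $|S|=1$, its only member is $S\cup T$. Otherwise split $S$ into equal quarters $S_0,S_1,S_2,S_3$ and combine the three families
$$\mathcal S_j=\mathcal S\Big(S_0;\ T\cup\bigcup_{j'\in\{1,2,3\}\setminus\{j\}}S_{j'}\Big),\qquad j=1,2,3.$$
The *vote* of a learning rule is the pointwise majority of its outputs on these training sets. Call the rule *$k$-good* on $U$ if its output $h\in H$ has $w(h)\le1$ and mislabels at most $k$ examples of $U$.

**Lemma 8** *There is an absolute constant $A_2$ with the following property. Fix a deterministic rule, a sequence $T$, and $k\ge0$. With probability $1-\delta$ over a sample $S$ of size $n=4^t$, if the rule is $k$-good on every member of $\mathcal S(S;T)$, then its vote $g$ satisfies*
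$$w(g)\le A_2\big(V+k+\ln(2/\delta)\big)/n.$$

**Proof:** We use induction on $t$, for all $T$ and $\delta$. The case $t=0$ follows from $w(h)\le1$. Put $\Gamma=V+k+\ln(2/\delta)$, and note that replacing $\delta$ by $\delta/6$ at most triples $\Gamma$.

Let $E_j$ be the set of points misclassified by the vote over $\mathcal S_j$. Apply the induction hypothesis to each $\mathcal S_j$, conditionally on $S_1,S_2,S_3$. Since $E_j$ is independent of $S_j$, we may also apply Lemma 7 to $E_j$ and $S_j$. Allow failure probability $\delta/6$ in each of these six applications.

Suppose all six succeed and the rule is $k$-good throughout. Then $w(E_j)\le12A_2\Gamma/n$. Every voter $h$ from the other two families was trained on a set containing $S_j$, so
$$w(E_j\cap M(h))\le\frac{1152\,\Gamma}n\big(3+\ln(e+3A_2)\big).$$
Here we used $V\le\Gamma$ and the fact that $v\ln(e+b/v)$ increases with $v$ for $b\ge0$.

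If $g$ errs at a point, that point lies in some $E_j$, and at least a quarter of the voters from the other two families also err there. So $w(g)$ is at most $12$ times the displayed bound. This is at most $A_2\Gamma/n$ when $A_2$ is large. ■

**Theorem 9** *Under the assumptions of this section, the unlabeled sample complexity in both models is $\Theta((V\rho+\ln(1/\delta))/\epsilon)$. It is attained by the vote of Cover over $\mathcal S(S;\emptyset)$, which does not need to know $\beta$.*

**Proof:** Theorem 4 gives the lower bound. Put $\Psi=V\rho+\ln(1/\delta)$, and let $n$ be a power of $4$ in $[A\Psi/\epsilon,4A\Psi/\epsilon]$ for a large constant $A$. The family has at most $n$ members. Each is an i.i.d. sample of size $(2n+1)/3$.

We apply Lemma 6 to each member with failure probability $\delta/(2n)$. Using $\ln n\le V\ln(en/V)$, $V\ln(\Psi/V)\le\Psi$ and $V\ln(L/\epsilon)\le\Psi\Lambda$, we obtain
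$$\Delta=O(\Psi\Lambda\ln A),\qquad r=O(\epsilon\Lambda\ln A/A).$$
For large $A$ we have $r\le\epsilon\Lambda/2$, and hence
$$\beta+r\le(\beta+\epsilon)(1+\Lambda/2)\le e^{-\Lambda/2}.$$
So we may take $\theta=e^{-\Lambda/2}$. With probability $1-\delta/2$, Cover is then $k$-good on every member, with $k=O(\Psi\ln A)$. Lemma 8, with failure probability $\delta/2$, gives $\mathrm{err}(g)\le w(g)=O(\epsilon\ln A/A)\le\epsilon$. ■

## 4. General ontologies

Fix an ontology $R$ with no constant coordinate, and fix $0<\alpha\le1/|R|$. We work in the separate model under IGL, and assume that each labeling in $R$ has probability at least $\alpha$. In this section constants may depend on $R$ and $\alpha$, but not on $d$ or $\epsilon$.

Call $R$ *symmetric* if $R\oplus v=R$ for some $v\ne0$. Say that category $i$ *can be forced to $b$* if some $z\in R$ has $z_i=b$ and $z\oplus e_i\notin R$. We call such a $z$ a *witness*.

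**Lemma 10** *If $R$ is not symmetric and $n/d$ is large enough, then $n$ unlabeled examples suffice for error $O(d\ln(n/d)/n)$ with probability $0.9$.*

**Proof:** Each category $i$ can be forced to some value $b_i$, since otherwise $R\oplus e_i=R$. Consider those $h\in H$ that label the whole sample legally and have $\widehat\Pr[h_i=b]\ge\alpha/2$ for all $i,b$. Choose one maximizing $\sum_i\widehat\Pr[h_i\ne b_i]$.

Apply (3) to all events defined by $z$ and $h(x)$, which gives $\xi=O(d\ln(n/d)/n)$. The target is feasible. The output has $\mathrm{err}_{unl}(h)\le2\xi$ and $\Pr[h_i=b]\ge t:=\alpha/4$.

The $2\times2$ matrix with entries $\Pr[h_i=b'\mid z_i=b]$ has an entry at least $t$ in each row and in each column. So one of its two diagonals has both entries at least $t$. That is, there is $v_i$ such that $\Pr[h_i=b\oplus v_i\mid z_i=b]\ge t$ for both $b$. If $v\ne0$, some $z\in R$ has $z\oplus v\notin R$, and IGL gives $\mathrm{err}_{unl}(h)\ge\alpha t^L>2\xi$. Hence $v=0$.

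The witness for $b_i$ now gives
$$\alpha t^{L-1}\Pr[h_i\ne b_i\mid z_i=b_i]\le2\xi.$$
For errors in the other direction, comparing the objective at $h$ and at the target gives
$$\sum_i\widehat\Pr[z_i\ne b_i,\ h_i=b_i]\le\sum_i\widehat\Pr[z_i=b_i,\ h_i\ne b_i].$$
By (3), errors of both kinds have total probability $O(\xi)$. ■

**Theorem 11** *Under the assumptions of this section, for all sufficiently small $\epsilon$:*

1. *If $R$ is symmetric, no number of unlabeled examples suffices.*
2. *If $R$ is not symmetric and every category can be forced to both values, the sample complexity is $\Theta(d/\epsilon)$.*
3. *Otherwise it is $\Theta(d\ln(1/\epsilon)/\epsilon)$.*

**Proof:** In all the lower bounds, $z$ is uniform on $R$.

*Case 1:* Let $C$ consist of the identity and negation on $\{0,1\}$, and let $x$ be uniform on $R$. The targets $x$ and $x\oplus v$ are both admissible. They give the same unlabeled data and disagree on every example.

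*Case 2:* For the lower bound, let each view except the first display its label as $\star$ or $\circ$. In the first view take $K=2$. Let $D_1^+$ give mass $\eta/d$ to each $s^+$ and the rest to $\star$, and let $D_1^-$ give mass $\eta/d$ to each $s^-$ and the rest to $\circ$. With $\eta=10|R|\epsilon$, the argument of Claim 2 gives $\Omega(d/\epsilon)$, even with labels.

For the upper bound, use Lemma 10 with $\lceil d/\epsilon\rceil$ examples to get $f$ of error at most $\epsilon_1=O(\epsilon\ln(1/\epsilon))$. Fix $i$. Let $y^0,y^1$ be the restrictions of its two witnesses to the other categories. They are distinct, since $y^b$ is compatible only with $z_i=b$. On a fresh example let $Y$ be the output of $f$ on the other views. If $Y=y^b$, keep $x_i$ and mark it $b$.

For each $b$,
$$\Pr[z_i=b,\,Y=y^b]\ge\alpha-\epsilon_1\ge\alpha/2,\qquad\Pr[z_i=b,\,Y=y^{1-b}]\le\epsilon_1.$$
Moreover $x_i$ and $Y$ are independent given $z_i$. So the kept views are i.i.d. from a law $\nu\ge\frac\alpha2(D_i^++D_i^-)$. Given these views, the marks are wrong independently, each with probability at most $2\epsilon_1/\alpha\le\sqrt\epsilon$.

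Let $n$ be a power of $4$ in $[Ad/\epsilon,4Ad/\epsilon]$. From $O(n)$ fresh examples we keep $n$ views, except with probability $1/(20L)$. Take the vote of the rule that minimizes disagreement with the marks over $C$.

If this rule truly mislabels $t$ training views, at least $t/2$ of them have wrong marks, since otherwise $c_i^*$ would disagree with fewer marks. For a fixed pattern this has probability at most $(2\epsilon^{1/4})^t$. There are at most $n$ training sets, each with at most $(en/d)^d$ patterns. So the rule is $10d$-good on all of them, except with probability
$$n(en/d)^d(2\epsilon^{1/4})^{10d}\le\big((4eA)^2\,2^{10}\sqrt\epsilon\big)^d.$$

Examples consisting of one point satisfy (W1) and (W2) with $w=\nu$. Lemma 8 therefore bounds the $\nu$-error of the vote by $A_2(11d+\ln(40L))/n$, except with probability $1/(20L)$. Choose $A$ so that this error is at most $\alpha\epsilon/(2L)$. Then take $\epsilon$ small enough that the displayed probability is at most $1/(20L)$. Category $i$ now has error at most $\epsilon/L$. Over all categories and both stages, the failure probability is at most $1/4$.

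*Case 3:* Lemma 10 gives the upper bound. For the lower bound, suppose category $i$ cannot be forced to $1$; the other possibility follows by complementing all labels and concepts. Then $z\in R$ and $z_i=1$ imply $z\oplus e_i\in R$.

Let the other views display their labels. Put $\eta=2|R|\epsilon$ and $K=\lceil1/\eta\rceil+1$. Let $D_i^+$ spread mass $\eta$ evenly over the secret atoms and put the rest on $\star$. Let $D_i^-$ be uniform on the other atoms. Obtain $Q$ by replacing any atom in view $i$ with a uniformly random atom.

The ratio $D_a(x)/Q(x)$ is $1$ when $x_i=\star$. When $x_i$ is an atom and $D_a(x)>0$, the displayed labels are compatible with $z_i=0$, so $Q(x)\ge1/(|R|dK)$. The ratio is thus at most $K/(K-1)\le e^\eta$ for non-secret atoms, and at most $\eta K\le2$ for secret ones. Hence $\mathrm{KL}(D_a\|Q)\le2\eta$.

Each secret atom has probability at least $\eta/(d|R|)$, and each other atom at least $\eta/(2d|R|)$. A hypothesis of error at most $\epsilon$ therefore misses at most $d/2$ secrets and accepts at most $d$ other atoms. Lemma 3, with $d$ secrets and $d$ lists, gives $m=\Omega(d\ln(1/\epsilon)/\epsilon)$. ■

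For $L\ge3$, the ontology $R_1$ falls under Case 2. The graph-based ontologies of BBM are given by NAND edges, which forbid $z_i=z_j=1$, and subset edges, which require $z_i\le z_j$. Their conditions require that no vertex is isolated and that all three permitted label pairs occur on each edge.

**Corollary 12** *Every such graph-based ontology falls under Case 3.*

**Proof:** The projection of $R$ to an edge has three elements, so no nonzero shift preserves it. Every vertex lies on an edge, so $R$ is not symmetric.

The subset edges have no directed cycle, since a cycle would force equal labels along an edge. So some category is on the superset side of no edge. Changing its label from $1$ to $0$ never violates an edge, and therefore it cannot be forced to $1$. ■

## 5. Limited independence

We return to $R_1$, with absolute constants. Call $D$ *$k$-wise independent* if, given $z$, each view has law $D_i^+$ or $D_i^-$ according to $z_i$, and any $k$ views are independent.

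**Theorem 13** *Consider $R_1$ with all $p_i\le1/3$.*

1. *Under three-wise independence, every $h$ with $\Pr[h_i=1]\le4/9$ for all $i$ has $\mathrm{err}(h)\le1350\,\mathrm{err}_{unl}(h)$. Consequently $O(V\ln(L/\epsilon)/\epsilon)$ unlabeled examples suffice.*
2. *For $L\ge5$ there are a pairwise independent $D$ and an $h$ with $\Pr[h_i=1]\le1/3$ for all $i$, $\mathrm{err}(h)=1$, and $\mathrm{err}_{unl}(h)=(L-2)^{-2}$. Under pairwise independence, error $1/4$ requires $(L-2)^2/3$ examples in both models, even for $d=1$.*

**Proof:** *Part 1:* Let $D'$ be the IGL distribution with the same $p_i$ and $D_i^\pm$, and use primes for its probabilities. A union bound and (W2) give $\mathrm{err}(h)\le\min(1,w(h))\le6\,\mathrm{err}'(h)$. Lemma 5 gives $\mathrm{err}'(h)\le3\,\mathrm{err}'_{unl}(h)$. It remains to show that $\mathrm{err}'_{unl}(h)\le75\,\mathrm{err}_{unl}(h)$.

Condition on $z$ and let $N$ count positive predictions. Its first three moments agree under $D$ and $D'$. If its mean is $\mu$, its variance is $\sigma^2\le\mu$ and its third central moment is at most $\sigma^2$. If $\mu>3$, Chebyshev's inequality gives $\Pr[N\ne1]\ge1/4$, which is enough. Otherwise
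$$\mathbf E[N(N-1)^2]\le\mu\,\mathbf E(N-1)^2+(2\mu-1)\sigma^2\le8\,\mathbf E(N-1)^2.$$
For nonnegative integers, $(N-1)^2(9-N)\le75\cdot\mathbf 1[N\ne1]$. Hence
$$75\Pr[N\ne1]\ge\mathbf E(N-1)^2\ge{\Pr}'[N\ne1].$$
The sample bound follows by applying (3) to any $h\in H$ that is legal on the sample and has all $\widehat\Pr[h_i=1]\le7/18$.

*Part 2:* Take one block $s$ with $K=2$, and put $\gamma=(L-2)^{-2}$. A uniformly random view is positive and shows $s^+$. With probability $\gamma$ all other views show $s^-$. Otherwise one of them, chosen uniformly, shows $s^-$ and the rest show $\circ$.

A negative view shows $s^-$ with probability $\gamma+\frac{1-\gamma}{L-1}=\frac1{L-2}$. Two negative views both do so with probability $\gamma$. So $D$ is pairwise independent. The concept with the opposite secret has the stated errors and frequencies.

The distributions for the two secrets share a component of mass $1-\gamma\ge8/9$, on which the two targets always disagree. No hypothesis has error at most $1/4$ for both. Success probability $2/3$ therefore requires total variation at least $1/3$ between the two samples, and so $m\gamma\ge1/3$. ■

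BBM's *$\lambda$-weak dependence* (their condition (4)) requires here that
$$\Pr[h_i=b\mid z_i,z_j,h_j=b']\ge\lambda\Pr[h_i=b\mid z_i]$$
for all $i\ne j$, all $h_i,h_j\in C$, and all values for which the conditioning event has positive probability. For every fixed $\lambda<1$, this allows a loss of order $L$ that multiplies $d/\epsilon$.

**Theorem 14** *Let $1/2\le\lambda<1$, $L\ge1+8/(1-\lambda)^3$ and $\epsilon\le1/20$. For $R_1$ in the shared model under $\lambda$-weak dependence, the unlabeled sample complexity is*
$$\Omega\left(\frac{(1-\lambda)^2dL}\epsilon+L^2\right)\qquad\text{and}\qquad O\left(\Big(\frac{dL}\epsilon+dL^2\Big)\ln\frac L\epsilon\right).$$

**Proof:** The term $L^2$ comes from Theorem 13. For the other lower bound, take $K=2$ and
$$\zeta=\frac{1-\lambda}2,\qquad\eta=20\epsilon,\qquad\gamma=\frac\eta{\zeta^2(L-1)}\le\zeta\le\frac14.$$
The positive view is uniform. Its law $D^+$ gives mass $\eta/d$ to each $s^+$ and the rest to $\star$. Independently, the example has one of two types.

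- With probability $1-\gamma$ it is *quiet*. If the positive view shows $s^+$, one uniformly chosen other view shows $s^-$. All remaining views show $\circ$.
- With probability $\gamma$ it is *loud*. Draw two independent uniform blocks $t,t'$. Each negative view independently shows $t^-$, $t'^-$ or $\circ$, with probabilities $\zeta/2$, $\zeta/2$ and $1-\zeta$.

Given $z$, every negative view shows each $s^-$ with the same probability $q/d$, where $q\le\gamma\zeta(1+\zeta)$. For two distinct views, the probabilities given $z$ obey the following bounds, in which $x$ is any positive value.

| Values | Probability is at least |
|---|---|
| $(x,\circ)$ | $(1-\gamma)(1-\frac1{L-1})D^+(x)\ge\lambda D^+(x)$ |
| $(x,s^-)$ | $D^+(x)\gamma\zeta/d\ge\lambda D^+(x)\,q/d$ |
| $(\circ,\circ)$ | $1-2q\ge\lambda$ |
| $(s^-,\circ)$ | $\gamma\zeta(1-\zeta)/d\ge\lambda q/d$ |
| $(s^-,t^-)$ | $\gamma\zeta^2/(2d^2)\ge(q/d)^2$ |

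Each joint law thus dominates $\lambda$ times the product of its marginals, and each marginal depends only on that view's label. This gives $\lambda$-weak dependence for all Boolean functions.

The law of a quiet unlabeled example does not depend on the secrets, since $s^+$ and $s^-$ occur together in uniformly random positions. A loud example involves at most three blocks; reveal their secrets to the learner. If $m\le d/(30\gamma)$, each secret stays unrevealed, and hence uniform, with probability at least $0.9$.

Let $Z$ be the learner's error conditional on a quiet example without $\star$. The two values of the relevant secret label such an example differently, so $\mathbf EZ\ge0.45$. By inequality (4) of Section 3.1, with probability above $1/3$ the error exceeds $0.1(1-\gamma)\eta>\epsilon$. Hence $m>\zeta^2d(L-1)/(600\epsilon)$.

For the upper bound, let $h\in H$ have false negative rate $u=D^+(h_1=0)$ and false positive rate $y=D^-(h_1=1)$. Then $\mathrm{err}(h)\le u+Ly$. As in BBM's Lemma 5, two applications of weak dependence give
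$$\Pr[h_i=h_j=1\mid z_i,z_j]\ge\lambda^2\Pr[h_i=1\mid z_i]\Pr[h_j=1\mid z_j].$$
Consider three illegal outcomes: no view is accepted; the positive view and the cyclically next view are accepted; views $1$ and $2$ are negative and accepted. They give
$$\mathrm{err}_{unl}(h)\ge\max\big(u-Ly,\ \lambda^2(1-u)y,\ \lambda^2y^2/3\big).$$

Suppose $\mathrm{err}(h)>\epsilon$. If $Ly\le\epsilon/4$, the first term is at least $\epsilon/2$. If $Ly>\epsilon/4$ and $u\le1/2$, the second is $\Omega(\epsilon/L)$. If $u>1/2$, either the first is at least $1/4$ or the third is $\Omega(1/L^2)$. By (2) and (3), the stated number of examples exposes an illegal labeling for every such $h$. ■

For small $\epsilon\le1/L$ and fixed $\lambda$, the sample complexity is therefore $\tilde\Theta(dL/\epsilon)$, against $\Theta(d/\epsilon)$ under IGL. With labels, $O(d\ln(L/\epsilon)/\epsilon)$ examples suffice under any dependence, by (2) and (3). So the extra factor of $L$ is due to the missing labels.

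## 6. Open Problems

The bounds of Theorem 14 do not match when $d$ is large and $\epsilon\gg1/L$. The constants in Theorem 11 depend on the ontology, and we do not know a formula like (1) that is uniform over large taxonomies. Finally, Cover solves a global optimization problem. The price of missing labels may be larger for polynomial-time learners, even on the simple class of Section 3.1.

## References

Abney, S. Bootstrapping. In *ACL*, 2002.

Balcan, M.-F., Blum, A., and Mansour, Y. Exploiting ontology structures and unlabeled data for learning. In *ICML*, 2013.

Berger, B. The fourth moment method. *SIAM Journal on Computing*, 26, 1997.

Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

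Devroye, L. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 1982.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

Hanneke, S. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

Li, G., Chen, L., Javanmard, A., and Mirrokni, V. Optimistic rates for learning from label proportions. In *COLT*, 2024.

Liu, B., Lee, W. S., Yu, P. S., and Li, X. Partially supervised classification of text documents. In *ICML*, 2002.

Mansouri, F. and Ben-David, S. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

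Raginsky, M. and Rakhlin, A. Lower bounds for passive and active learning. In *NIPS*, 2011.

Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

Simon, H. U. PAC-learning in the presence of one-sided classification noise. *Annals of Mathematics and Artificial Intelligence*, 71, 2014.

Simon, H. U. An almost optimal PAC algorithm. In *COLT*, 2015.
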